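\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bu}{\boldsymbol{u}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\type}{type}

\begin{document}

\title{Coded Caching with Partial Decomposition:\\ A Short Proof of the Zhang--Tian Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Tian obtained an inner bound to the memory-rate tradeoff of shared-link coded caching by splitting the Maddah-Ali--Niesen transmissions into pieces and storing coded symbols in the caches. Their proof combines rank metric codes, a cancellation identity among the pieces, and the converse theorem for uncoded prefetching. In this work, we give a short self-contained proof of the same bound, for any number of files and users. When file segments are written as coefficients of polynomials whose variables square to zero, one change of variables shows both that the transmitted pieces are linearly independent and that they determine the omitted ones. A union bound then supplies binary cache matrices that serve all demands. The bound itself is unchanged, and the cache matrices are shown to exist rather than given explicitly.
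\end{abstract}

\section{Introduction}

A cache lets a network move part of its traffic to a time when the links are idle. When many users share one link, their caches have a further use, since a single coded transmission can then help several users who want different things.

Maddah-Ali and Niesen \cite{MN} formulated this problem as follows. A server holds $N$ files of $F$ bits each. In the prefetching phase, each of $K$ users stores at most $MF$ bits computed from the files. In the delivery phase, each user announces a request for one file, and the server broadcasts at most $RF$ bits. Every user must recover its file from the broadcast and its own cache, whatever the requests are. The problem is to determine the possible pairs $(M,R)$.

Yu, Maddah-Ali and Avestimehr \cite{YMA} found the optimal tradeoff when prefetching is uncoded. Coded prefetching can do better at small memory sizes, as shown by Chen, Fan and Letaief \cite{CFL}, Tian and Chen \cite{TC}, and G\'omez-Vilardeb\'o \cite{GV}. Zhang and Tian \cite{ZT} placed the tradeoffs of \cite{YMA} and \cite{TC} in a common inner bound, given by a linear program, which also contains points that neither scheme attains.

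The only proof of this bound known to us is the original one, which rests on five lemmas. Two concern linearized polynomials and rank metric codes. The third extends a cancellation identity of \cite{YMA}, to show that certain pieces need not be sent. The fourth separates the pieces into groups. The fifth states that the pieces sent within a group are independent, and is deduced from the converse theorem of \cite{YMA}.

In this work, we prove the full bound using neither rank metric codes, nor a cancellation identity, nor a converse theorem. The main step is Lemma \ref{lem:basis}, in which a single substitution yields redundancy and independence together. What remains of the grouping is a one-sentence observation, and the caches come from a union bound over $\F_2$. The bound, the pieces, and the two-stage decoding are those of Zhang and Tian. The idea of using generic coefficients in the caches already appears in \cite{TC,ZT}. Our contribution is the proof of Lemma \ref{lem:basis} and the short argument built on it.

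Section \ref{sec:pre} reviews earlier schemes and fixes notation, and Section \ref{sec:example} shows the idea on small cases. The bound is stated in Section \ref{sec:bound} and proved in Section \ref{sec:scheme}. Section \ref{sec:conclusion} concludes, and the appendix recovers the two extreme cases.

\section{Related Results and Preliminaries}
\label{sec:pre}

Throughout, $[K]=\{1,\ldots,K\}$, and $\binom{a}{b}=0$ unless $0\le b\le a$. Bits are added in $\F_2$.

\subsection{Schemes with Uncoded Prefetching}

Fix $t\in\{0,\ldots,K\}$. In \cite{MN}, file $n$ is cut into segments $W_{n,\cS}$ indexed by the $t$-subsets $\cS\subseteq[K]$, and user $k$ stores the segments with $k\in\cS$. If user $j$ requests file $d_j$, the server sends
\begin{equation}
\sum_{j\in\cB}W_{d_j,\cB\setminus\{j\}}
\label{eq:MN}
\end{equation}
for each $(t+1)$-subset $\cB$. Each user in $\cB$ knows every summand but its own. Yu {\em et al.} \cite{YMA} chose one \emph{leader} among the users requesting each file, and showed that the sets $\cB$ without a leader can be skipped. This gives
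\begin{equation}
(M,R)=\left(\frac{tN}{K},\ \frac{\binom{K}{t+1}-\binom{K-\min(N,K)}{t+1}}{\binom Kt}\right).
\label{eq:YMA}
\end{equation}
Explicit formulas for the skipped transmissions, in the more general setting of linear function retrieval, are given in \cite{Wan,MT}. We will not need such formulas.

\subsection{Schemes with Coded Prefetching}

In \cite{TC}, a user stores only some linear combinations of the segments assigned to it, and obtains enough further combinations from the broadcast to solve for them all. For $N\le K$ and $K\ge2$, this gives
\begin{equation}
(M,R)=\left(\frac{t[(N-1)t+K-N]}{K(K-1)},\ \frac{N(K-t)}{K}\right).
\label{eq:TC}
\end{equation}
Zhang and Tian \cite{ZT} produce the further combinations by splitting the sums (\ref{eq:MN}) according to the files involved.

\subsection{Linear Hashing}

The next lemma is the standard linear form of random binning \cite{SW}, or of universal hashing \cite{CW}.

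\begin{lemma}
\label{lem:hash}
Let $V_1,\ldots,V_L$ be subspaces of $\F_2^p$ of dimension at most $c$. There is a binary matrix $H$ with $c+\lceil\log_2L\rceil$ rows such that $V_i\cap\ker H=\{0\}$ for all $i$.
\end{lemma}
\begin{proof}
The subspaces together contain fewer than $L2^c$ nonzero vectors. A uniformly random $H$ sends each of them to zero with probability at most $1/(L2^c)$.
\end{proof}

\subsection{Demands, Leaders and Types}

For a demand vector $\bd=(d_1,\ldots,d_K)\in[N]^K$, let $\cG_n=\{j:d_j=n\}$ and $m_n=|\cG_n|$. If $m_n>0$, the leader of file $n$ is $\ell_n=\min\cG_n$. The \emph{type} of a set $\cS\subseteq[K]$ is
\[
\type(\cS)=(|\cS\cap\cG_1|,\ldots,|\cS\cap\cG_N|).
\]
A \emph{transmission type} is the type $\tau$ of some $(t+1)$-subset, and $\supp\tau=\{n:\tau_n>0\}$. The $n$-th unit vector is written $e_n$. Finally, $\mathcal D$ contains one demand vector from each class under relabeling of users and files.

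\section{Partial Decomposition and a Change of Variables}
\label{sec:example}

The two examples in this section motivate the proof, which does not depend on them.

\subsection{What Has to Be Proved}

Take $(N,K)=(3,4)$, $t=2$, files $A,B,C$, and the demand $(A,A,B,C)$. Zhang and Tian split two of the four sums (\ref{eq:MN}) and send
\[
A_{23}+A_{13}+B_{12},\quad A_{24}+A_{14}+C_{12},\quad B_{14}+C_{13},\quad B_{24}+C_{23},\quad A_{34}.
\]
Each user is assigned nine segments, and finds in this list one equation involving those segments only. Eight suitable stored combinations therefore suffice. This is how the pair $(4/3,5/6)$ of \cite{ZT} is met for this demand.

In general, two facts are needed. The transmitted pieces must determine all the sums (\ref{eq:MN}). They must also be independent, so that each equation a user collects saves one symbol of memory.

\subsection{One Substitution for Both Facts}

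Now take $t=1$ and the demand $(A,A,B,B)$, with leaders $1$ and $3$. The four sums that mix the two files are
\[
A_3+B_1,\qquad A_4+B_1,\qquad A_3+B_2,\qquad A_4+B_2.
\]
They are the coefficients of $x_1x_3$, $x_1x_4$, $x_2x_3$, $x_2x_4$ in
\[
(x_1+x_2)(A_3x_3+A_4x_4)+(x_3+x_4)(B_1x_1+B_2x_2).
\]
The invertible substitution $x_1\mapsto x_1+x_2$, $x_3\mapsto x_3+x_4$ turns this polynomial into
\[
(A_3+B_1)x_1x_3+(A_3+A_4)x_1x_4+(B_1+B_2)x_2x_3,
\]
an arbitrary combination of the three monomials that contain a leader. The substitution fixes the remaining monomial $x_2x_4$. So the possible polynomials form a complement to the line spanned by $x_2x_4$. In other words, the first three sums are independent and determine the fourth.

\section{The Inner Bound to the Memory-Rate Tradeoff}
\label{sec:bound}

Fix $t\in\{0,\ldots,K\}$. The definitions in this section are those of \cite{ZT}, in lighter notation.

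\subsection{Decomposition Patterns}

A \emph{decomposition pattern} $\pi$ for $\bd$ assigns to each transmission type $\tau$ a partition $\pi(\tau)$ of $\supp\tau$. It splits the sum (\ref{eq:MN}), for $\cB$ of type $\tau$, into the \emph{pieces}
\begin{equation}
X_{\cB,\cP}=\sum_{j\in\cB:\ d_j\in\cP}W_{d_j,\cB\setminus\{j\}},\qquad \cP\in\pi(\tau).
\label{eq:piece}
\end{equation}
We call the piece indexed by $(\cB,\cP)$ a \emph{leader piece} if $\ell_n\in\cB$ for some $n\in\cP$.

The number of ways to choose $\tau_n$ users from $\cG_n$ for every $n\in\cP$, with at least one leader chosen, is
\[
\lambda(\tau,\cP)=\prod_{n\in\cP}\binom{m_n}{\tau_n}-\prod_{n\in\cP}\binom{m_n-1}{\tau_n}.
\]
Choosing the rest of $\cB$ freely, we see that the number of leader pieces is
\begin{equation}
R_{\bd,\pi}=\sum_{\tau}\ \sum_{\cP\in\pi(\tau)}\lambda(\tau,\cP)\prod_{n\in\supp\tau\setminus\cP}\binom{m_n}{\tau_n},
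\label{eq:R}
\end{equation}
and the number of leader pieces with $k\in\cB$ and $d_k\notin\cP$ is
\begin{equation}
\Delta_{\bd,\pi,k}=\sum_{\tau:\,\tau_{d_k}>0}\ \sum_{\substack{\cP\in\pi(\tau)\\ d_k\notin\cP}}\lambda(\tau,\cP)\binom{m_{d_k}-1}{\tau_{d_k}-1}\prod_{n\in\supp\tau\setminus(\cP\cup\{d_k\})}\binom{m_n}{\tau_n}.
\label{eq:Delta}
\end{equation}

One more pattern, the \emph{uncoded pattern} $\pi_0$, is allowed for every demand. With $a=\min(K-t,N)$, which also equals $\min(K-t,N,K)$, its parameters are
\begin{equation}
R_{\bd,\pi_0}=a\binom Kt,\qquad \Delta_{\bd,\pi_0,k}=a\binom{K-1}{t-1}.
\label{eq:uncoded}
\end{equation}
For every pattern, including $\pi_0$, put $M_{\bd,\pi,k}=N\binom{K-1}{t-1}-\Delta_{\bd,\pi,k}$.

\subsection{The Inner Bound}

Let $\cR^{(t)}$ be the set of pairs $(M,R)$ such that, for each $\bd\in\mathcal D$, some probability distribution $(\alpha_{\bd,\pi})_\pi$ on the patterns satisfies
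\begin{equation}
\sum_\pi\alpha_{\bd,\pi}R_{\bd,\pi}\le R\binom Kt,\qquad
\sum_\pi\alpha_{\bd,\pi}M_{\bd,\pi,k}\le M\binom Kt\quad\text{for all }k\in[K].
\label{eq:LP}
\end{equation}
Relabeling users and files merely permutes the patterns and these constraints. Such a distribution therefore exists for every $\bd\in[N]^K$.

\begin{definition}
\label{def:ach}
The pair $(M,R)$ is \emph{achievable} if, given $\delta>0$, for all large $F$ there is a code that serves every demand without error, with caches of at most $(M+\delta)F$ bits and broadcasts of at most $(R+\delta)F$ bits.
\end{definition}

\begin{theorem}[{Zhang and Tian \cite[Theorem 1]{ZT}}]
\label{thm:main}
Let $N,K\ge1$. Every pair in $\cR^{(t)}$ is achievable, for each $t\in\{0,\ldots,K\}$. So is every pair in the closed convex hull of $\bigcup_t\cR^{(t)}$.
\end{theorem}

The following corollary is also from \cite{ZT}. A short derivation is given in the appendix.

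\begin{corollary}
\label{cor:ends}
The region $\cR^{(t)}$ contains the pair (\ref{eq:YMA}). If $N\le K$ and $K\ge2$, it also contains the pair (\ref{eq:TC}).
\end{corollary}

\section{The Coding Scheme}
\label{sec:scheme}

Fix $(M,R)\in\cR^{(t)}$, and distributions satisfying (\ref{eq:LP}) for all $\bd\in[N]^K$. Constants in $O(1)$ depend only on $N$ and $K$.

\subsection{The Prefetching Strategy}

Pad the files with zeros and cut the library into $r=\lceil F/\binom Kt\rceil$ \emph{instances}. An instance consists of one bit $W_{n,\cS}$ for each $n\in[N]$ and each $t$-subset $\cS$. The bits with $k\in\cS$ are \emph{assigned} to user $k$. Over all instances they form a vector $\bu_k$ of length $rN\binom{K-1}{t-1}$.

For each $\bd$, round the numbers $r\alpha_{\bd,\pi}$ up or down to integers $r_{\bd,\pi}$ with sum $r$. Since $r_{\bd,\pi}=\alpha_{\bd,\pi}F/\binom Kt+O(1)$, the constraints (\ref{eq:LP}) give
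\begin{equation}
\max_{\bd}\sum_\pi r_{\bd,\pi}R_{\bd,\pi}\le RF+O(1),\qquad
c:=\max_{\bd,k}\sum_\pi r_{\bd,\pi}M_{\bd,\pi,k}\le MF+O(1).
\label{eq:round}
\end{equation}
User $k$ stores $H_k\bu_k$, where $H_k$ is a binary matrix with $c+\lceil K\log_2N\rceil$ rows. This matrix does not depend on the demand, and is chosen in Section \ref{sec:correct}.

\subsection{The Delivery Strategy}

For demand $\bd$, the server applies each pattern $\pi$ to $r_{\bd,\pi}$ instances, in an order fixed in advance. On one instance it sends $R_{\bd,\pi}$ bits, as follows.
\begin{itemize}
\item For a decomposition pattern, it sends the leader pieces.
\item For the uncoded pattern, it takes for each $\cS$ a fixed set of $a$ files that includes all files requested by users outside $\cS$, and sends $W_{n,\cS}$ for these files $n$. Such a set exists because the $K-t$ users outside $\cS$ request at most $\min(K-t,N)=a$ files.
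\end{itemize}

\subsection{An Auxiliary Lemma}

We regard the pieces as linear forms in the bits of one instance. The proof below takes place in the exterior algebra of $\F_2^K$, written as a polynomial quotient. Changing basis is a standard device in that algebra, and exterior algebra has been used for storage codes, for example by Duursma, Li and Wang \cite{DLW}. No result about it is assumed here.

\begin{lemma}
\label{lem:basis}
Fix $\bd$, a transmission type $\tau$, and a nonempty $\cP\subseteq\supp\tau$. Among the pieces $X_{\cB,\cP}$ with $\type(\cB)=\tau$, the leader pieces are linearly independent and determine all the others.
\end{lemma}

\begin{proof}
The ring $\Lambda=\F_2[x_1,\ldots,x_K]/(x_1^2,\ldots,x_K^2)$ has the basis $x^\cS=\prod_{j\in\cS}x_j$, $\cS\subseteq[K]$. Let $\Lambda_\sigma$ be the span of the $x^\cS$ with $\type(\cS)=\sigma$, and put $y_n=\sum_{j\in\cG_n}x_j$. Comparing coefficients with (\ref{eq:piece}) gives
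\[
\sum_{\type(\cB)=\tau}X_{\cB,\cP}\,x^\cB=\sum_{n\in\cP}y_n\sum_{\type(\cS)=\tau-e_n}W_{n,\cS}\,x^\cS.
\]
As the file bits vary, the vector of pieces therefore ranges over exactly the subspace
\[
J=\sum_{n\in\cP}y_n\Lambda_{\tau-e_n}.
\]
Write $\Lambda_\tau=E\oplus E'$, where $E=\sum_{n\in\cP}x_{\ell_n}\Lambda_{\tau-e_n}$ is spanned by the monomials that index leader pieces, and $E'$ by the other monomials.

Let $\phi$ substitute $y_n$ for $x_{\ell_n}$, for every $n\in\cP$, and fix the other variables. It is a ring homomorphism on $\Lambda$ because $y_n^2=0$. It is its own inverse because $\phi(y_n)=x_{\ell_n}$ for $n\in\cP$. It preserves each $\Lambda_\sigma$, since it only mixes variables of users with the same request. Hence $\phi(E)=J$, while $\phi$ fixes $E'$ pointwise. Applying $\phi$ to $\Lambda_\tau=E\oplus E'$ yields
\[
\Lambda_\tau=J\oplus E'.
\]
So the projection onto $E$ along $E'$, which keeps just the leader pieces, is a bijection from $J$ to $E$. Surjectivity says that the leader pieces are independent, and injectivity says that they determine the rest.
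\end{proof}

\subsection{The Correctness of the Scheme}
\label{sec:correct}

\begin{prop}
\label{prop:one}
Consider one instance, delivered with pattern $\pi$ for demand $\bd$, and any user $k$.
\begin{enumerate}
\item[(a)] The transmissions include $\Delta_{\bd,\pi,k}$ linearly independent forms in the bits assigned to $k$.
\item[(b)] The transmissions and the bits assigned to $k$ determine all the bits $W_{d_k,\cS}$.
\end{enumerate}
\end{prop}

\begin{proof}
The uncoded pattern sends $a$ distinct bits for each of the $\binom{K-1}{t-1}$ sets $\cS\ni k$, and it sends $W_{d_k,\cS}$ whenever $k\notin\cS$. This proves both claims for $\pi_0$. Now let $\pi$ be a decomposition pattern.

(a) The bit $W_{n,\cS}$ can occur in $X_{\cB,\cP}$ only if $\cB$ has type $\tau=\type(\cS)+e_n$ and $\cP$ is the block of $\pi(\tau)$ containing $n$. Different pairs $(\tau,\cP)$ thus use disjoint bits, and by Lemma \ref{lem:basis} all the leader pieces are independent. Exactly $\Delta_{\bd,\pi,k}$ of them have $k\in\cB$ and $d_k\notin\cP$. In such a piece, each summand in (\ref{eq:piece}) has $j\ne k$, and so is assigned to $k$.

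(b) By Lemma \ref{lem:basis}, the transmissions determine all pieces, and hence all the sums (\ref{eq:MN}). If $k\notin\cS$, the sum for $\cB=\cS\cup\{k\}$ is $W_{d_k,\cS}$ plus bits assigned to $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Different instances use disjoint bits. By Proposition \ref{prop:one}(a), under demand $\bd$ user $k$ therefore receives $\sum_\pi r_{\bd,\pi}\Delta_{\bd,\pi,k}$ independent linear forms in $\bu_k$. Their common kernel $V_{\bd,k}$ has dimension
\[
rN\binom{K-1}{t-1}-\sum_\pi r_{\bd,\pi}\Delta_{\bd,\pi,k}=\sum_\pi r_{\bd,\pi}M_{\bd,\pi,k}\le c.
\]
Choose $H_k$ by applying Lemma \ref{lem:hash} to the $N^K$ subspaces $V_{\bd,k}$, $\bd\in[N]^K$. Whatever the demand, two values of $\bu_k$ consistent with both the broadcast and the cache differ by an element of $V_{\bd,k}\cap\ker H_k=\{0\}$. So user $k$ recovers $\bu_k$, and then its file by Proposition \ref{prop:one}(b). By (\ref{eq:round}), the caches hold at most $MF+O(1)$ bits and the broadcast has at most $RF+O(1)$ bits. Thus $(M,R)$ is achievable.

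A convex combination of achievable pairs is achieved by splitting each file in the corresponding proportions and coding the parts separately. Limits of achievable pairs are achievable because of the slack $\delta$ in Definition \ref{def:ach}.
\end{proof}

\begin{remark}
If the weights $\alpha_{\bd,\pi}$ are rational, the $O(1)$ terms can be removed for suitable $F$. Let $r$ be a common denominator, and replace bits by symbols of $\F_q$, where $q>N^K$ is a power of two. The ranks above do not change. For each $k$, the spaces $V_{\bd,k}$ now contain at most $N^K(q^c-1)/(q-1)<q^c$ lines in total, and a random matrix with $c$ rows annihilates a given line with probability $q^{-c}$. So $c$ rows suffice, and $(M,R)$ is met exactly with $F=r\binom Kt\log_2q$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The Zhang--Tian bound follows from one structural fact: the pieces of a given type and block are the coefficients of an element of the ideal generated by the sums $y_n$, $n\in\cP$, and a change of variables turns these generators into the leaders' variables. The rest of the proof is linear hashing.

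We have not enlarged the achievable region or reduced the number of segments per instance. Our cache matrices come from a counting argument, whereas the rank metric codes of \cite{ZT} are explicit. It would be interesting to know whether the scheme of \cite{GV} has a similar polynomial description.

\section*{Appendix: Proof of Corollary \ref{cor:ends}}

Fix $\bd$, and let $N^*\le\min(N,K)$ be the number of distinct files requested.

First take the pattern in which every partition has a single block. The leader pieces correspond to the sets $\cB$ containing any leader, so $R_{\bd,\pi}=\binom K{t+1}-\binom{K-N^*}{t+1}$, and $\Delta_{\bd,\pi,k}=0$. Giving this pattern weight one yields (\ref{eq:YMA}).

Now let $N\le K$ and $K\ge2$. The pairs (\ref{eq:YMA}) and (\ref{eq:TC}) agree for $t=0$ and $t=K$, so assume $0<t<K$. Describe a pattern by
\[
\rho=R_{\bd,\pi}\Big/\binom{K-1}{t},\qquad \eta=\Delta_{\bd,\pi,k}\Big/\binom{K-2}{t-1}.
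\]
If all blocks are singletons, a leader piece is a requested file $n$ together with a set $\cB\ni\ell_n$. Counting these gives $(\rho,\eta)=(N^*,N^*-1)$. For the uncoded pattern, (\ref{eq:uncoded}) gives $(\rho,\eta)=(bK,bK-b)$, where $b=a/(K-t)\le1$.

Both patterns satisfy $\eta\ge\rho-1$ for all $k$. Moreover,
\[
N^*\le N\le\min\left(K,\frac{NK}{K-t}\right)=bK.
\]
Some mixture of the two therefore has $\rho=N$ and $\eta\ge N-1$. It satisfies (\ref{eq:LP}) with
\[
R=\frac{N(K-t)}K,\qquad M=\frac{Nt}{K}-\frac{(N-1)t(K-t)}{K(K-1)},
\]
which is the pair (\ref{eq:TC}). \qed

\end{document}
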